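# A fourth-derivative criterion for step-size independent convergence of the approximate discrete gradient method

Claude

*Autonomous unpublished manuscript*

***Abstract*—The approximate discrete gradient method converges to a nondegenerate minimum for every step size $\delta$, but from a neighborhood that may depend on $\delta$. For a $C^4$ objective with positive definite Hessian, we prove that each minimum of each linear perturbation attracts a neighborhood independent of $\delta$ if and only if the fourth derivative is nonnegative along every line. In that case a single explicit Lyapunov function serves all step sizes, constant or not. If the fourth derivative at a minimum is negative in some direction, the radius of attraction has exact order $\delta^{-1/2}$ as $\delta\to\infty$. Among such objectives with bounded Hessian on $\mathbb R^n$, only quadratics satisfy the criterion. The criterion implies global convergence on the line, but not in the plane.**

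***Index Terms*—Optimization; Nonlinear Systems; Lyapunov Methods.**

## I. Introduction

Many optimization algorithms are discretizations of a gradient dynamics, and most of them need a step size adapted to the curvature of the objective. Discrete gradient methods are an exception. They decrease the objective for any step size, at the price of a nonlinear equation per iteration [2].

Moreschini, Mattioni, Monaco and Normand-Cyrot [1] remove this cost by expanding the discrete gradient to first order. Their method needs one linear solve per iteration, and they state that it converges for all step sizes on $\ell$-smooth objectives when started in a ball around a minimum. How the ball depends on the step size is not discussed. If it shrinks to a point as the step size grows, then a user with a given initial guess may still have to tune the step size.

In numerical integration the same recursion is the second-order one-stage Rosenbrock method. The closest earlier stability result we know is due to Hundsdorfer [3], who gives necessary and sufficient conditions for one-stage Rosenbrock methods not to increase the distance to the equilibrium of dissipative equations. On cubic objectives the recursion is Kahan's method, for which Celledoni, McLachlan, Owren and Quispel [4] found a conserved modified energy in the Hamiltonian case. Higher derivatives also govern gradient descent at its stability threshold, as shown by Chen and Bruna [5], by Mulayoff and Stich (see [6]), and by Gan [6]. There a simple eigenvalue of the iteration crosses $-1$, and stability follows from a strict inequality mixing third and fourth derivatives.

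This work asks for which objectives one ball serves all step sizes. The answer depends only on the sign of the fourth derivative. It does not follow from monotonicity of the distance or of the objective, since both can increase arbitrarily close to a minimum that has such a ball. Nor does it follow from a generic bifurcation analysis, since all eigenvalues of the iteration tend to $-1$ together and the fourth derivative may degenerate in any way. We use instead an exact dissipation identity. It provides a dimension-free radius and a linear rate at each step size, and it also covers step sizes that vary arbitrarily.

Section II formulates the question. Section III proves the criterion and its consequences. Section IV gives three examples, the first being a test problem of [1], and Section V concludes.

*Notation:* $\|v\|$ is the Euclidean norm and $\|v\|_M^2=v^\top Mv$ for $M\succ0$. The $j$-th derivative $D^jS(x)$ is a symmetric $j$-linear form. For a symmetric 4-linear form $Q$, we write $Q[v^4]=Q[v,v,v,v]$, and $Q[v^3]$ is the vector with $w^\top Q[v^3]=Q[v,v,v,w]$ for all $w$.

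## II. Recalls and Problem statement

Let $S$ be of class $C^4$ on an open set $\mathcal U\subseteq\mathbb R^n$. By a minimum we mean a point $x_\star\in\mathcal U$ with
$$\nabla S(x_\star)=0,\qquad A:=\nabla^2S(x_\star)\succ0 .$$
The extreme eigenvalues of $A$ are $\lambda_1\le\lambda_n$, and $\kappa=\lambda_n/\lambda_1$.

The method of [1] with step size $\delta>0$ is $x_{k+1}=\Phi_\delta(x_k)$, where
$$\Phi_\delta(x)=x-\delta\Big(I+\frac\delta2\nabla^2S(x)\Big)^{-1}\nabla S(x).\tag{1}$$
The *basin* of $x_\star$ is the set of initial points whose iterates are all defined and converge to $x_\star$. Let $r(\delta)$ be the supremum of the radii of the Euclidean balls centered at $x_\star$ and contained in the basin. The Jacobian of (1) at $x_\star$ is $(I+\frac\delta2A)^{-1}(I-\frac\delta2A)$, which has norm less than one. Hence $r(\delta)>0$ for each $\delta$.

*Definition 2.1:* The minimum $x_\star$ is *uniformly attractive* if $\inf_{\delta>0}r(\delta)>0$.

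Data often enter an objective through a linear term, as the responses do in a generalized linear model with canonical link. We therefore consider, together with $S$, the functions
$$S_z(x)=S(x)-\nabla S(z)^\top x,\qquad z\in\mathcal U .$$
If $\nabla^2S\succ0$ on $\mathcal U$, then $z$ is a minimum of $S_z$, and every minimum of a linear perturbation of $S$ arises in this way. The problem is to determine when all these minima are uniformly attractive.

We shall use Banach's theorem [7]: if a symmetric $j$-linear form satisfies $|T[v^j]|\le c\|v\|_A^j$ for all $v$, then $|T[v_1,\dots,v_j]|\le c\|v_1\|_A\cdots\|v_j\|_A$.

## III. Main result

*Theorem 3.1:* Let $S\in C^4(\mathcal U)$ with $\nabla^2S\succ0$ on $\mathcal U$. The following are equivalent.

(i) $D^4S(x)[v^4]\ge0$ for all $x\in\mathcal U$ and $v\in\mathbb R^n$.

(ii) Every $z\in\mathcal U$ is a uniformly attractive minimum of $S_z$.

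If $\mathcal U=\mathbb R$, they are also equivalent to:

(iii) For all $z,x_0\in\mathbb R$ and $\delta>0$, the method applied to $S_z$ converges from $x_0$ to $z$.

The proof rests on a lemma and two quantitative propositions. Define
$$V(x)=4\,\nabla S(x)^\top\big(\nabla^2S(x)\big)^{-1}\nabla S(x)-6\big(S(x)-S(x_\star)\big).\tag{2}$$
Up to normalization, (2) is what the modified Hamiltonian of [4, Eq. 10] becomes when one inserts a gradient vector field and lets the step size tend to infinity.

For one step from $x$, we write
$$\eta=2/\delta,\qquad x_+=\Phi_\delta(x),\qquad d=x_+-x,\qquad d_+=\Phi_\delta(x_+)-x_+ .$$
The gradient and Hessian are $g,H$ at $x$ and $g_+,H_+$ at $x_+$. Thus (1) reads
$$(\eta I+H)d=-2g.\tag{3}$$

*Lemma 3.1:* Suppose that the segment $[x,x_+]$ lies in $\mathcal U$ and that $H,H_+\succ0$. Put $Q_t=D^4S(x+td)$ and
$$e=\int_0^1t(1-t)\,Q_t[d^3]\,dt,\qquad J=\int_0^1t^2(1-t)\,Q_t[d^4]\,dt .$$
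Then
$$(\eta I+H_+)(d+d_+)=2\eta d+e,\tag{4}$$
$$V(x_+)-V(x)=-\eta\|d\|^2-J+\|\eta d+e\|^2_{H_+^{-1}}-\|\eta d\|^2_{H^{-1}}.\tag{5}$$

*Proof:* Apply the trapezoidal formula $f(0)+f(1)-2\int_0^1f=\int_0^1t(1-t)f''$ to $f(t)=\nabla^2S(x+td)d$. This gives $Hd+H_+d-2(g_+-g)=e$, so by (3)
$$2g_+=H_+d-(\eta d+e).\tag{6}$$
Since also $2g_+=-(\eta I+H_+)d_+$, (4) follows. From (3) and (6),
$$4\|g\|^2_{H^{-1}}=\|d\|_H^2+2\eta\|d\|^2+\|\eta d\|^2_{H^{-1}},\tag{7}$$
$$4\|g_+\|^2_{H_+^{-1}}=\|d\|_{H_+}^2-2\eta\|d\|^2-2d^\top e+\|\eta d+e\|^2_{H_+^{-1}}.\tag{8}$$

Let $\phi(t)=S(x+td)$. Then $\phi''(0)=\|d\|_H^2$ and $\phi''(1)=\|d\|_{H_+}^2$, while (3) gives $\phi'(0)+\frac12\phi''(0)=-\frac\eta2\|d\|^2$. By Taylor's formula,
$$6\big(\phi(1)-\phi(0)\big)=-3\eta\|d\|^2+\phi'''(0)+\int_0^1(1-t)^3Q_t[d^4]\,dt,$$
$$\phi''(1)-\phi''(0)=\phi'''(0)+\int_0^1(1-t)\,Q_t[d^4]\,dt .$$
Substitute these two relations, together with (7) and (8), into $V(x_+)-V(x)$. The terms $\phi'''(0)$ cancel, the coefficient of $\eta\|d\|^2$ is $-4+3=-1$, and $Q_t[d^4]$ has weight
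$$(1-t)-(1-t)^3-2t(1-t)=-t^2(1-t).$$
This is (5). ◁

We first treat a nonnegative fourth derivative. Set $\mathcal E_R=\{x:\|x-x_\star\|_A\le R\}$ and
$$\omega(\delta)=\min_{\lambda\in\{\lambda_1,\lambda_n\}}\frac{8\delta\lambda}{(2+\delta\lambda)^2}\in\,]0,1].$$

*Proposition 3.1:* Let $x_\star$ be a minimum and $\mathcal E_R\subset\mathcal U$. Assume that, for all $x\in\mathcal E_R$ and $v\in\mathbb R^n$,
$$|D^3S(x)[v^3]|\le\alpha\|v\|_A^3,\qquad 0\le D^4S(x)[v^4]\le\beta\|v\|_A^4,$$
and that
$$\sqrt\kappa\,(\alpha R+\beta R^2)\le\tfrac1{50}.\tag{9}$$
Then, for every $x_0\in\mathcal E_{R/2}$ and every sequence $\delta_k>0$, the iterates $x_{k+1}=\Phi_{\delta_k}(x_k)$ remain in $\mathcal E_{2R/3}$ and satisfy
$$V(x_{k+1})\le\big(1-\tfrac34\omega(\delta_k)\big)V(x_k),\tag{10}$$
$$\|x_k-x_\star\|_A^2\le\frac32\,\|x_0-x_\star\|_A^2\prod_{j<k}\big(1-\tfrac34\omega(\delta_j)\big).\tag{11}$$
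In particular, $x_\star$ is uniformly attractive.

*Proof:* Take $x_\star=0$ and write $s=\|x\|_A$. On $\mathcal E_R$ we have $\alpha s\le0.02$. Taylor's formula and Banach's theorem give
$$0.98A\preceq H\preceq1.02A,\qquad |6(S(x)-S(0))-3s^2|\le0.02s^2,$$
$$\|g-Ax\|_{A^{-1}}\le0.01s,\qquad\|g-Hx\|_{A^{-1}}\le0.01s .$$
Consequently
$$0.96s^2\le\|g\|_{H^{-1}}^2\le1.041s^2,\qquad 0.8s^2\le V(x)\le1.2s^2.\tag{12}$$

Now let $s\le2R/3$ and let $\delta>0$ be arbitrary. By (3),
$$x_+=(\eta I+H)^{-1}(\eta I-H)x+2(\eta I+H)^{-1}(Hx-g).$$
Hence $\|x_+\|_H\le\|x\|_H+2\|Hx-g\|_{H^{-1}}$, which gives $\|x_+\|_A\le1.05s<R$. So $[x,x_+]\subset\mathcal E_R$ and Lemma 3.1 applies, with $J\ge0$.

Put $a=\|d\|_A$ and $b=\|\eta d\|_{A^{-1}}$. By (7) and (12), $a,b\le2.1s\le1.4R$. Moreover,
$$ab\le\sqrt\kappa\,\eta\|d\|^2,\qquad\|e\|_{A^{-1}}\le\beta a^3/6 .$$
We split the last two terms of (5) into three parts. The first is
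$$\eta^2d^\top(H_+^{-1}-H^{-1})d=\eta^2d^\top H_+^{-1}(H-H_+)H^{-1}d\le\frac{\alpha ab^2}{0.98^2}\le2\alpha R\,ab .$$
The second is
$$2\eta\,d^\top H_+^{-1}e\le\frac{\beta a^3b}{3\cdot0.98}\le\beta R^2ab .$$
By (9), these two sum to at most $0.04\,\eta\|d\|^2$.

The third part, $\|e\|^2_{H_+^{-1}}$, has no factor $\eta$ and must be absorbed by $J$. It vanishes if $\beta a=0$. Otherwise we use the classical argument behind Glaeser's inequality [8]. For $\|w\|_A=1$, the function $f(\tau)=Q_t[(d+\tau w)^4]$ is nonnegative. It satisfies $f'(0)=4w^\top Q_t[d^3]$, $|f'(0)|\le4\beta a^3$, and $f''(\tau)\le48\beta a^2$ for $|\tau|\le a$. Evaluating $f$ at $\tau=-f'(0)/(48\beta a^2)$ yields $f'(0)^2\le96\beta a^2f(0)$. Therefore
$$\|Q_t[d^3]\|^2_{A^{-1}}\le6\beta a^2\,Q_t[d^4].$$
By the Cauchy–Schwarz inequality,
$$\|e\|^2_{A^{-1}}\le6\beta a^2\Big(\int_0^1t(1-t)\sqrt{Q_t[d^4]}\,dt\Big)^2\le6\beta a^2J\int_0^1(1-t)\,dt=3\beta a^2J .$$
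Since $\beta a^2\le2\beta R^2\le0.04$, we get $\|e\|^2_{H_+^{-1}}\le J$. Thus (5) gives
$$V(x_+)-V(x)\le-0.96\,\eta\|d\|^2.\tag{13}$$

It remains to compare $\eta\|d\|^2=4\eta\,g^\top(\eta I+H)^{-2}g$ with $V$. The function
$$h(\lambda)=\frac{4\eta\lambda}{(\eta+\lambda)^2}=\frac{8\delta\lambda}{(2+\delta\lambda)^2}$$
first increases and then decreases. Also $h(0.98\lambda_1)\ge0.98h(\lambda_1)$ and $h(1.02\lambda_n)\ge h(\lambda_n)/1.02$. So $h\ge0.98\,\omega(\delta)$ on the spectrum of $H$, and by (12)
$$\eta\|d\|^2\ge0.98\,\omega(\delta)\|g\|^2_{H^{-1}}\ge0.98\cdot0.8\,\omega(\delta)V(x).$$
As $0.96\cdot0.98\cdot0.8>\frac34$, (13) proves (10) whenever $x_k\in\mathcal E_{2R/3}$.

Finally, $V(x_{k+1})\le V(x_0)$ and (12) imply $\|x_{k+1}\|_A^2\le\frac32(R/2)^2<(2R/3)^2$. By induction (10) holds for all $k$, and (11) follows from (12). ◁

For a quadratic objective, $V(x)=\|x-x_\star\|_A^2$ and the exact worst-case factor is $1-\omega(\delta)$. Thus (10) retains three quarters of that decrease at every step size. With variable steps it gives convergence whenever $\sum_k\min(\delta_k,1/\delta_k)=\infty$.

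Neither $S$ nor the distance to $x_\star$ can replace $V$. For $n=1$ and $x_\star=0$,
$$\lim_{\delta\to\infty}\Phi_\delta(x)=-x+\frac{S'''(0)}{S''(0)}x^2+O(x^3).$$
If $S'''(0)\ne0$, a sufficiently large step increases both quantities from any small $x$ with $xS'''(0)<0$.

We now turn to a fourth derivative that is negative in some direction.

*Proposition 3.2:* Let $x_\star$ be a minimum with
$$\gamma:=-\min_{\|v\|=1}D^4S(x_\star)[v^4]>0 .$$
Then
$$\sqrt{\frac6{\kappa\gamma}}\le\liminf_{\delta\to\infty}\sqrt\delta\,r(\delta)\le\limsup_{\delta\to\infty}\sqrt\delta\,r(\delta)\le\sqrt{\frac6\gamma}.\tag{14}$$

*Proof:* Take $x_\star=0$ and put
$$Q=D^4S(0),\qquad P(y)=\|y\|^2+\tfrac1{24}Q[y^4],\qquad\rho=\sqrt{12/\gamma}.$$
Note that $\rho\sqrt\eta/2=\sqrt{6/(\gamma\delta)}$. We have $P\ge\rho^2/2$ on the sphere $\|y\|=\rho$, and
$$y^\top\nabla P(y)=4P(y)-2\|y\|^2\ge2\|y\|^2\big(1-\|y\|^2/\rho^2\big).\tag{15}$$

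Let $K=2\rho\sqrt\kappa$ and $\mathcal B=\{x:\|x\|\le K\sqrt\eta\}$. Below, $\eta$ is small and all error terms are uniform in $x\in\mathcal B$ as $\eta\to0$. By (3), $d=-2x+o(1)\|x\|$ and $x_+=-x+o(1)\|x\|$. In particular, the rescaled step $y=d/\sqrt\eta$ satisfies $\|y\|\le3K$. Write $y_+=d_+/\sqrt\eta$.

By continuity of $D^4S$, we have $e=\frac16Q[d^3]+o(1)\|d\|^3$. Hence (4) becomes
$$-y_+=y-\eta A^{-1}\nabla P(y)+o(\eta)\|y\|.\tag{16}$$
Since $P$ is even, it follows that
$$\|y_+\|_A^2-\|y\|_A^2=-2\eta\,y^\top\nabla P(y)+o(\eta)\|y\|^2,\tag{17}$$
$$P(y_+)-P(y)=-\eta\|\nabla P(y)\|^2_{A^{-1}}+o(\eta).\tag{18}$$

*Lower bound.* Fix $\theta\in\,]0,1[$ and let $\|x_0\|\le\theta^2\rho\sqrt\eta/(2\sqrt\kappa)$. Then $\|y_0\|\le\theta\rho/\sqrt\kappa$. Suppose that $x_k\in\mathcal B$ and $\|y_k\|_A\le\|y_0\|_A$. Then $\|y_k\|\le\theta\rho$, so (15) and (17) give
$$\|y_{k+1}\|_A^2\le\|y_k\|_A^2-2(1-\theta^2)\eta\|y_k\|^2 .$$
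Also $\|x_{k+1}\|=(\frac12+o(1))\sqrt\eta\,\|y_k\|$, so $x_{k+1}\in\mathcal B$. By induction this holds for all $k$, whence $y_k\to0$ and $x_k\to0$. Letting $\theta\to1$ proves the lower bound.

*Upper bound.* An orbit that leaves $\mathcal B$ might later return and converge, so we argue by connectedness.

We first claim that, if $p$ is a regular value of $P$, then for small $\eta$
$$x\in\mathcal B,\quad P(y)\le p\quad\Longrightarrow\quad P(y_+)\le p.\tag{19}$$
By compactness there is $\varepsilon>0$ such that $\|\nabla P(y)\|\ge\varepsilon$ whenever $\|y\|\le3K$ and $|P(y)-p|\le\varepsilon$. At such points $P$ decreases, by (18). If $P(y)<p-\varepsilon$, then $P$ changes only by $O(\eta)$. This proves (19).

Choose a unit vector $v$ with $Q[v^4]=-\gamma$, so that
$$P(tv)=\frac{\rho^2}2-\frac{(t^2-\rho^2)^2}{2\rho^2}.$$
Fix $\tau\in\,]\rho,2\rho[$. By Sard's theorem there are regular values $p_0,p_1$ with
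$$P(\tau v)<p_0<\rho^2/2<p_1<\rho^2 .$$
Consider the segment $\Sigma=\{-\frac12\sqrt\eta\,tv:0\le t\le\tau\}\subset\mathcal B$, on which $y=tv+o(1)$.

Suppose that $\Sigma$ lies in the basin. The function $m(x_0)=\sup_k\|x_k\|$ is then continuous on $\Sigma$. Indeed, $\Phi_\delta$ does not increase the norm near $0$, so $m$ is locally the maximum of finitely many continuous functions. Clearly $m(0)=0$.

At the other endpoint of $\Sigma$ we have $m>K\sqrt\eta$. Otherwise that orbit stays in $\mathcal B$, and $P(y_k)\le p_0$ for all $k$ by (19). But $\|y_0\|>\rho$, $y_k\to0$, and $\|y_k\|$ changes by $O(\eta)$ per step, by (16). Some $y_k$ is therefore within $O(\eta)$ of the sphere $\|y\|=\rho$, on which $P\ge\rho^2/2>p_0$. This is impossible for small $\eta$.

Hence some $x_0\in\Sigma$ has $m(x_0)=K\sqrt\eta$. Its orbit stays in $\mathcal B$, so $P(y_k)\le p_1$ for all $k$ by (19). Since $y_0\ne0$ and $y_k\to0$, the sequence $\|y_k\|_A$ attains a positive maximum at some index $j$. By (17), $y_j^\top\nabla P(y_j)\ge-o(1)$. The equality in (15) then gives
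$$\|y_j\|^2\le2p_1+o(1)<2\rho^2 .$$
Thus $\|y_k\|\le\rho\sqrt{2\kappa}<K$ for all $k$, and $m(x_0)\le(\frac12+o(1))K\sqrt\eta$, a contradiction.

So $\Sigma$ is not contained in the basin, and $r(\delta)\le\tau\sqrt\eta/2$ for all large $\delta$. Letting $\tau\to\rho$ completes the proof. ◁

*Proof of Theorem 3.1:* The functions $S$ and $S_z$ have the same derivatives of order two and higher. If (i) holds, Proposition 3.1 applies to $S_z$ at $z$ for small $R$, which gives (ii). If (i) fails at $z$, Proposition 3.2 shows that (ii) fails. Since (iii) implies (ii), it remains to prove that (i) implies (iii) when $\mathcal U=\mathbb R$.

We follow the principle that a scalar iteration without period-two behavior converges [9], [10]. (A characterization for Newton's method with arbitrary right-hand side is given in [11].) Replace $S$ by $S_z$, translate so that $z=0$, and write $\Phi=\Phi_\delta$. We claim that
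$$\text{no }a<b\text{ satisfy both }\Phi(a)\ge b\text{ and }\Phi(b)\le a.\tag{20}$$
These two inequalities read $-2S'(a)\ge(\eta+S''(a))(b-a)$ and $2S'(b)\ge(\eta+S''(b))(b-a)$. Their sum gives
$$2\int_a^bS''>\big(S''(a)+S''(b)\big)(b-a),$$
which contradicts the convexity of $S''$.

Each step is directed towards $0$. An orbit with finitely many sign changes is therefore eventually monotone and bounded, and it converges to the only fixed point, $0$.

Otherwise, split the orbit into maximal runs of constant sign. Starting from a positive run, let $b_1,a_1,b_2,a_2,\dots$ be their last terms, so that $a_j<0<b_j$. The modulus decreases within each run, so $\Phi(b_j)\le a_j$ and $\Phi(a_j)\ge b_{j+1}$. By (20),
$$b_{j+1}\le\Phi(a_j)<b_j,\qquad a_j<\Phi(b_{j+1})\le a_{j+1}.$$
Hence $a_j\uparrow a\le0$ and $b_j\downarrow b\ge0$, and all iterates after $a_j$ lie in $[a_j,b_j]$. In the limit, $\Phi(a)\ge b$ and $\Phi(b)\le a$. By (20), $a=b=0$. ◁

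Condition (i) is preserved by sums, by affine substitutions, and by adding polynomials of degree at most three. It holds for $e^t$, $t^4$, $-\log t$ and $t\log t$. It therefore covers Poisson regression, $\ell_4$ regression, logarithmic barriers of polyhedra and entropic penalties, wherever the Hessian is positive definite. Within the $\ell$-smooth class considered in [1], however, it is very restrictive.

*Corollary 3.1:* Let $S\in C^4(\mathbb R^n)$ satisfy $0\prec\nabla^2S\preceq\ell I$. Either $S$ is quadratic, or there is a nonempty open set of points $z$ for which the radius of attraction of $z$ for $S_z$ has exact order $\delta^{-1/2}$ as $\delta\to\infty$.

*Proof:* If (i) holds, each function $t\mapsto v^\top\nabla^2S(x+tv)v$ is convex and bounded on $\mathbb R$, hence constant. Then $D^3S=0$ and $S$ is quadratic. Otherwise (i) fails on a nonempty open set, at each point of which Proposition 3.2 applies. ◁

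*Corollary 3.2:* A minimum of a polynomial of degree at most four, convex or not, is uniformly attractive if and only if the homogeneous quartic part $S_4$ of the polynomial is nonnegative.

*Proof:* Here $D^4S(x)[v^4]=24S_4(v)$ for all $x$. Apply Proposition 3.1 with small $R$ if $S_4\ge0$, and Proposition 3.2 otherwise. ◁

## IV. Examples

### A. Example 1: a shrinking basin

The first test problem of [1] is
$$S(x)=\log(e^x+1)-\frac x2+\frac{x^2}2,\qquad S'(x)=x+\tfrac12\tanh\tfrac x2 .$$
It is $\ell$-smooth and strongly convex. Convergence from $x_0=-\frac12$ is reported there for $\delta\in[10^{-2},10^2]$. Since $S''''(0)=-\frac18$ and $\kappa=1$, Proposition 3.2 gives
$$r(\delta)\sim\sqrt{48/\delta}\qquad(\delta\to\infty).$$

In fact, the iterates from $x_0=-\frac12$ fail to converge for every $\delta\ge202$. The map $\Psi=-\Phi_\delta$ is odd, and for $\eta<1$
$$\Psi'=\frac{S''-\eta}{S''+\eta}-\frac{2S'S'''}{(S''+\eta)^2}>0,$$
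because $S''\ge1$ and $S'S'''\le0$. Moreover, $\Psi(\frac12)\ge\frac12$ exactly when
$$\eta\le2S'(\tfrac12)-S''(\tfrac12)=\tanh\tfrac14-\tfrac14\operatorname{sech}^2\tfrac14=0.009914\ldots$$
This holds for $\delta\ge202$, and the set $|x|\ge\frac12$ is then invariant. The ball in [1, Corollary 3.1] must therefore depend on $\delta$ in general.

### B. Example 2: no global convergence in the plane

Statement (iii) does not extend to $n=2$. Identify $\mathbb R^2$ with $\mathbb C$ and let
$$S(x)=4|x|^2+\tfrac16\operatorname{Re}(\bar c\,x^3)+\tfrac16|x|^6,\qquad c=6+\tfrac{13}4\sqrt3\,i .$$
Along a suitably parametrized line, $|x|^6=(t^2+q^2)^3$, whose fourth derivative is $360t^2+72q^2$. So (i) holds. In complex notation,
$$\nabla S(x)=8x+\tfrac c2\bar x^2+|x|^4x,\qquad\nabla^2S(x)v=(8+3|x|^4)v+(c\bar x+2|x|^2x^2)\bar v .$$
The eigenvalues of the Hessian are at least $8+|x|^4-|c||x|$. We have $|c|<8.23$, while the arithmetic–geometric mean inequality gives $8+|x|^4\ge4(8/3)^{3/4}|x|\ge8.34|x|$. Hence $\nabla^2S\succeq0.1I$.

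We look for a cycle on roots of unity, a device used for the heavy-ball method in [12]. Let $\delta=8$ and $\zeta=e^{2\pi i/3}$. At $x=1$, with $d=\zeta-1$,
$$(\eta I+H)d+2g=\tfrac{45}4\zeta+(c+2)\bar\zeta+\tfrac{19}4=0 .$$
Thus $\Phi_8(1)=\zeta$. Since $S(\zeta x)=S(x)$, the map $\Phi_8$ commutes with multiplication by $\zeta$, and $1,\zeta,\zeta^2$ is a periodic orbit.

### C. Example 3: the role of the condition number

For variable step sizes, the order $\kappa^{-1/2}$ of the radius allowed by (9) cannot be improved. Let $\kappa\ge12$, write $x=(u,w/\sqrt\kappa)$, and take
$$S(x)=\tfrac12(u^2+w^2+u^2w).$$
At the origin $A=\operatorname{diag}(1,\kappa)$, so $\|x\|_A^2=u^2+w^2$. We may take $\alpha=2/\sqrt3$ and $\beta=0$. Proposition 3.1 then applies to all initial points with $\|x_0\|_A\le\sqrt3/(200\sqrt\kappa)$.

In these coordinates (3) reads
$$\eta(u_+-u)+u+u_++uw_++u_+w=0,\qquad\tfrac\eta\kappa(w_+-w)+w+w_++uu_+=0 .$$
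Put $\sigma=\sqrt{2\kappa+1}$, $\nu=2\sqrt{1+1/\kappa}$, and
$$(u_0,w_0)=\frac{(\nu,2)}{\sigma-1},\qquad(u_1,w_1)=\frac{(\nu,-2)}{\sigma+1}.$$
Then
$$w_0+w_1=\frac2\kappa,\qquad w_0-w_1=\frac{2\sigma}\kappa,\qquad u_0u_1=\frac{2(\kappa+1)}{\kappa^2},\qquad u_1w_0=-u_0w_1=\frac\nu\kappa .$$
The Hessian is positive definite at both points, since $1+w>u^2$ there. Substitution shows that the step with $\eta=\sigma$ maps $(u_0,w_0)$ to $(u_1,w_1)$, and that the step with $\eta=1/\sigma$ maps $(u_1,w_1)$ to $(-u_0,w_0)$. As $S$ is even in $u$, alternating these two step sizes produces an orbit of period four, whose initial point satisfies $\|x_0\|_A\le3/\sqrt\kappa$.

## V. Conclusions

For $C^4$ objectives with positive definite Hessian, the approximate discrete gradient method has a step-size independent neighborhood of convergence at the minima of all linear perturbations exactly when the fourth derivative is nonnegative. The function (2) then certifies local convergence at every step size, whereas one negative direction at a minimum makes the radius shrink like $\delta^{-1/2}$.

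Two questions are not settled here. The first concerns an individual minimum at which the fourth derivative is semidefinite while taking negative values arbitrarily nearby, so that neither proposition applies. The second is whether the factor $\sqrt\kappa$ in (9) is needed when the step size is constant.
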